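# Binary lossy compression beyond the sphere-covering bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimum number of codewords needed to reproduce $n$ fair bits within a fixed bit error rate $0<d<\frac12$, except with probability $\epsilon$. The classical bounds place the covering density of the best code asymptotically between $1-\epsilon$ (sphere covering) and $\log\frac1\epsilon$ (random coding). We show that the first bound is not asymptotically tight for any $0<\epsilon<1$, and that it is off by an unbounded factor when $\epsilon$ vanishes. In particular, the density of binary codes with covering radius $\lfloor nd\rfloor$ tends to infinity. No rate of divergence is obtained. The random coding value is shown to be exact in two cases: for arbitrary codes when $n\to\infty$ and then $d\to\frac12$, and at every $d$ for codes whose distance distribution exceeds the binomial one by at most a subexponential factor.

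**Index Terms.** Converse, covering codes, finite blocklength regime, independence polynomial, lossy source coding, random coding.

## I. Introduction

A lossy code covers most of the source outcomes with distortion balls. The standard converse compares volumes, as if the balls could be disjoint. The standard achievability argument places them at random and accepts the resulting overlap. Kostina and Verdú [1] showed that the two arguments agree to second order for memoryless sources under regularity conditions, and they noted that overlap keeps their converse from being achievable in general. Neither argument says how much overlap is unavoidable.

This paper gives lower bounds on that overlap for the equiprobable binary memoryless source (EBMS) with bit error rate distortion $0<d<\frac12$. Let $\mu^\star(n,d,\epsilon)$ be the least possible average number of codewords within distortion $d$ of the source string, among codes with excess-distortion probability at most $\epsilon$. The minimum rate satisfies

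$$nR(n,d,\epsilon)=nR(d)+\tfrac12\log n+\log\mu^\star(n,d,\epsilon)+O(1),\tag{1}$$

where the remainder does not depend on $\epsilon$. The bounds of [1] read

$$1-\epsilon\le\mu^\star(n,d,\epsilon)\le\log\tfrac1\epsilon+o(1).\tag{2}$$

They leave open whether a bounded number of extra bits suffices to make the excess-distortion probability vanish. Our main result is that it does not: for every fixed $0<d<\frac12$,

$$\epsilon_n\to0\quad\Longrightarrow\quad\mu^\star(n,d,\epsilon_n)\to\infty.\tag{3}$$

For fixed $0<\epsilon<1$, we also show that:

- the left side of (2) is not attained asymptotically;
- the right side of (2) is asymptotically exact among codes whose distance distribution is at most $e^{o(n)}$ times the binomial one;
- the right side of (2) is exact among all codes in the limit $n\to\infty$ followed by $d\to\frac12$.

We do not prove that random coding is optimal among all codes at a fixed $d$.

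Section II introduces the notation, and Section III reviews earlier results. Section IV proves a structural fact about codes of bounded density: among the codewords near a typical source string, error patterns that are uncorrelated in pairs are nearly jointly independent. Section V uses it to prove (3). Section VI treats the two cases in which random coding is optimal.

## II. Preliminaries

### A. Operational definitions

Logarithms are natural, $X$ is equiprobable on $\{0,1\}^n$, and $|\cdot|$ is the Hamming weight. We fix $0<d<\frac12$ and write

$$\theta=1-2d,\qquad\lambda=\log\frac{1-d}{d},\qquad V_n(r)=2^{-n}\sum_{0\le w\le r}\binom nw .$$

**Definition 1.** An $(n,M,d,\epsilon)$ code is a list $c_1,\dots,c_M\in\{0,1\}^n$ with $\mathbb P[\min_j|X\oplus c_j|>nd]\le\epsilon$. The smallest such $M$ is $M^\star(n,d,\epsilon)=e^{nR(n,d,\epsilon)}$, and

$$\mu^\star(n,d,\epsilon)=M^\star(n,d,\epsilon)\,V_n(\lfloor nd\rfloor).$$

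Stirling's formula gives (1) with $R(d)=\log2-h(d)$. The proof of (3) requires balls of slightly unequal radii.

**Definition 2.** A *family* is a finite list of Hamming balls in $\{0,1\}^n$, with centers $c_j$ and integer radii $r_j$. Its *density* is $\mu_n=\sum_jV_n(r_j)$, and $\epsilon_n$ denotes the fraction of the cube that it leaves uncovered. A sequence of families, indexed by an infinite set of blocklengths, is *admissible* if $\max_j|r_j/n-d|\to0$ and $\sup_n\mu_n<\infty$.

Below, $o(1)$ and "with high probability" refer to $n\to\infty$ along an admissible sequence, with all other parameters fixed.

### B. Levels and columns

The *level* of ball $j$ at $x$ is $D_j(x)=|x\oplus c_j|-r_j$. Let $J_L(x)=\{j:D_j(x)\le L\}$. Thus $x$ is covered if and only if $J_0(x)\ne\emptyset$.

Flipping coordinate $v$ of $x$ changes $D_j$ by $\sigma_j(x,v)$, which is $+1$ if $x_v=c_{j,v}$ and $-1$ otherwise. We call the vector $\sigma(x,v)$ a *column*. We write $\nu_x[\cdot]$ for the average over an equiprobable $v$, and put

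$$\ell_j=e^{-\lambda\sigma_j},\qquad\rho_{jk}=\nu_x[\sigma_j\sigma_k]-\nu_x[\sigma_j]\nu_x[\sigma_k].$$

Let $S_t$ be a sum of $t$ independent signs, each equal to $-1$ with probability $d$. A *test function* is a bounded $f:\mathbb Z\to[0,\infty)$ that vanishes for all large arguments. Define

$$W_f(x)=\sum_jf(D_j(x)),\qquad f_t(l)=\mathbb E[f(l+S_t)],\qquad\langle f\rangle=(1-e^{-\lambda})\sum_le^{\lambda l}f(l).$$

Since $\mathbb E[e^{-\lambda S_t}]=1$, we have $\langle f_t\rangle=\langle f\rangle$. Also $f_{t-1}(l\pm1)\le f_t(l)/d$.

**Property 1.** For every test function,

$$\mathbb E[W_f(X)]=\mu_n\langle f\rangle+o(1).\tag{4}$$

This holds because $V_n(r_j+l)/V_n(r_j)\to e^{\lambda l}$ for each fixed $l$, uniformly in $j$. Consequently $|J_L(X)|$ is bounded in probability, and $\min_jD_j(X)$ is bounded below in probability. The fraction of coordinates with $\sigma_j=-1$ is $(r_j+D_j)/n$. With high probability it is $d+o(1)$ for all $j\in J_L(X)$.

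**Property 2.** Let $u(l)=1\{l\le0\}$ and $\omega_K=(2K+1)(1-\theta^2)^K+e^{-\lambda K}$. Then

$$\mathbb E\sum_ju_K(D_j(X))^2\le\mu_n\omega_K+o(1),\tag{5}$$

$$\mathbb E\prod_j\big(1-u_K(D_j(X))\big)\ge e^{-\mu_n}-\mu_n\omega_K-o(1).\tag{6}$$

Indeed, Chernoff's bound with parameter $\lambda/2$ gives $e^{\lambda l}u_K(l)^2\le(1-\theta^2)^K$. To obtain (5), use this in (4) for $|l|\le K$, and use $u_K\le1$ for $l<-K$. Inequality (6) follows from $\prod(1-p_j)\ge e^{-\sum p_j}-\sum p_j^2$ and Jensen's inequality.

Finally, $X_s$ denotes $X$ after flips at $s$ independent equiprobable coordinates $v_1,\dots,v_s$. It is equiprobable on the cube. With high probability the coordinates are distinct, and then $D_j(X_s)=D_j(X)+\sum_{t\le s}\sigma_j(X,v_t)$.

## III. Prior work

### A. Achievability bounds

Shannon's random coding argument [2] can be evaluated exactly for the EBMS.

**Theorem 1** (Achievability, [1, Cor. 17]). *There exists an $(n,M,d,\epsilon)$ code with $\epsilon\le(1-V_n(\lfloor nd\rfloor))^M$.*

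This gives the right side of (2). Taking $\epsilon<2^{-n}$ gives $\mu^\star(n,d,0)=O(n)$.

### B. Converse bounds

**Theorem 2** (Converse, [1, Thm. 15]). *Every $(n,M,d,\epsilon)$ code satisfies $MV_n(\lfloor nd\rfloor)\ge1-\epsilon$.*

At $\epsilon=0$ this is the sphere-covering bound. A uniform fractional cover meets it, so the linear programming relaxation of the covering problem gives nothing more. Counting arguments such as van Wee's [3] improve it for particular lengths and radii; see [4]. For radius one, the optimal density tends to $1$ [5]. For Euclidean space, Coxeter, Few and Rogers [6] proved that the covering density diverges with the dimension. We know of no earlier proof of divergence in Hamming space at radius proportional to $n$.

### C. Refined asymptotics

The $\sqrt n$ term of $\log M^\star$ for memoryless sources was found in [1], [7]. Logarithmic terms under various fidelity criteria are studied by Zhang, Yang and Wei [8], Tan [9] and Fan [10]. Our question concerns the term $\log\mu^\star$ in (1), which is bounded at fixed $\epsilon$. Hoehner and Kur [11] studied the optimality of random partial coverings of the Euclidean sphere by Gaussian methods.

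### D. Related techniques

The proof of Theorem 3 compares several descriptions through a noisy copy of the source, an idea that goes back to Ozarow [12]. The levels evolve like the competing particles of Ruzmaikina and Aizenman [13], whose increments are independent by assumption. The telescoping in Lemma 1 resembles correlation rounding [14]. Lemma 2 is a standard property of the independence polynomial, from the work of Shearer [15] and of Scott and Sokal [16].

## IV. The codewords near a typical source string

Throughout this section, an arbitrary admissible sequence is fixed.

**Theorem 3** (Correlation inequality). *Fix $L$, $k\ge1$ and $\eta>0$. With high probability, all $i,j_1,\dots,j_k\in J_L(X)$ and both signs $a$ satisfy*

$$\nu_X\Big[\prod_{s=1}^k\ell_{j_s}\,\Big|\,\sigma_i=-a\Big]\;\prod_{s=1}^k\nu_X[\ell_{j_s}\mid\sigma_i=a]\ \ge\ 1-\eta.\tag{7}$$

*Proof.* The levels are bounded below in probability, so it suffices to treat, for every $L$, the indices whose levels lie in $[-L,L]$. The $k+1$ averages in (7) lie in $[e^{-k\lambda},e^{k\lambda}]$. Rounding them up to a fine grid, we may fix $a$, positive numbers $b_0,\dots,b_k$ and $\zeta>1$ with

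$$\beta=\zeta^{2k+1}b_0b_1\cdots b_k<1.$$

Call a tuple with levels in $[-L,L]$ *bad* if its averages in (7) are at most $b_0,\dots,b_k$, respectively. We must show that bad tuples are unlikely.

Fix a large integer $K$, and let $Z(x)$ be the sum of $e^{-\lambda D_j(x)}$ over $|D_j(x)|\le L+2K$. By (4) and Markov's inequality,

$$\mathbb P[Z(X)>K^2]=O(1/K)+o(1).\tag{8}$$

Fix $i$ and $l\in[-L,L]$, and condition on $D_i(X)=l$. Obtain $X'$ by flipping a random $K$-subset of the coordinates with $\sigma_i(X,v)=a$. By symmetry, given $X'$, the string $X$ is obtained by flipping a random $K$-subset of the coordinates with $\sigma_i(X',v)=-a$.

Both sets of coordinates have size proportional to $n$. For large $n$, therefore, each average in (7) changes by a factor of at most $\zeta$ between $X$ and $X'$. Moreover, sampling with replacement changes the expectations below by a factor of at most $2$. These statements are uniform in the indices.

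Let $Z_s(X')$ be the sum of $e^{-\lambda D_j(X')}$ over those $j$ with

$$|D_j(X')|\le L+K,\qquad\nu_{X'}[\ell_j\mid\sigma_i=a]\le\zeta b_s .$$

A flip multiplies $e^{-\lambda D_j}$ by $\ell_j$. Passing from $X$ to $X'$ thus gives

$$\mathbb E[Z_s(X')\mid X]\le2(\zeta^2b_s)^KZ(X).\tag{9}$$

Now pass from $X'$ to $X$. If $(i,j_1,\dots,j_k)$ is bad at $X$, then $j_s$ is counted in $Z_s(X')$, the first average in (7) is at most $\zeta b_0$ at $X'$, and $\prod_se^{\lambda(L-D_{j_s}(X))}\ge1$. The union bound and Markov's inequality give

$$\mathbb P[\text{some bad tuple starts with }i\mid X']\le2e^{k\lambda L}(\zeta b_0)^K\prod_{s=1}^kZ_s(X').\tag{10}$$

By (9), when $Z(X)\le K^2$ we have $Z_s(X')\le K^3(\zeta^2b_s)^K$ for all $s$, except with probability $2k/K$. Hence, given $D_i(X)=l$, the probability that $Z(X)\le K^2$ and some bad tuple starts with $i$ is at most

$$2k/K+2e^{k\lambda L}K^{3k}\beta^K.$$

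Sum over $i$ and $l$ with weights $\mathbb P[D_i(X)=l]$, whose total is bounded by (4). Add (8), let $n\to\infty$, and then let $K\to\infty$. ∎

For a function $\phi$ on $\{\pm1\}$, write $\bar\phi=(1-d)\phi(1)+d\phi(-1)$.

**Corollary 4** (Pairwise implies joint independence). *There is a constant $C=C(d)\ge1$ such that, for any fixed $L$ and $0<\gamma<1$, the following hold with high probability.*

*(a) $\rho_{jk}\ge-\gamma$ for all $j,k\in J_L(X)$.*

*(b) If $S\subseteq J_L(X)$ and $\rho_{jk}\le\gamma$ for all distinct $j,k\in S$, then all nonnegative functions $\phi_j$ satisfy*

$$\Big|\nu_X\Big[\prod_{j\in S}\phi_j(\sigma_j)\Big]-\prod_{j\in S}\bar\phi_j\Big|\le\gamma\prod_{j\in S}(C\bar\phi_j).\tag{11}$$

*Proof.* Since $|J_L(X)|$ is bounded in probability, we may use (7) for all sets of distinct indices at once, with $\eta$ as small as we wish. Put $y=\rho_{ij}\sinh\lambda/(2d(1-d))$. Since $\ell_j=\cosh\lambda-\sigma_j\sinh\lambda$ and $\nu_X[\ell_j]=1+o(1)$,

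$$\nu_X[\ell_j\mid\sigma_i=-1]=1+(1-d)y+o(1),\qquad\nu_X[\ell_j\mid\sigma_i=1]=1-dy+o(1).\tag{12}$$

The case $k=1$ of (7) yields $\theta y\ge-\eta-o(1)$, which proves (a).

For (b), let $C_1,C_2,C_3$ denote constants depending only on $d$. By (a) and (12), $\nu_X[\ell_j\mid\sigma_i=\pm1]\le1+C_1\gamma$ for distinct $i,j\in S$. Let $e_k$ be the maximum of $|\nu_X[\prod_{j\in T}\ell_j]-1|$ over the $k$-subsets $T$ of $S$. Then $e_1\le\gamma$.

Take such a $T$ and $i\in S\setminus T$. By (7), both numbers

$$m_\pm=\nu_X\Big[\prod_{j\in T}\ell_j\,\Big|\,\sigma_i=\pm1\Big]-1$$

are at least $-(1+C_1k)\gamma$. Their average over $\sigma_i$ is at most $e_k$, and each has weight at least $d/2$ in that average. Therefore

$$|m_\pm|\le\tfrac2d\big(e_k+(1+C_1k)\gamma\big).$$

Multiplying by $\ell_i$ and averaging gives $e_{k+1}\le\gamma+\frac4d(e_k+(1+C_1k)\gamma)$. Hence $e_k\le C_2^k\gamma$.

Every nonnegative $\phi_j$ can be written as $\bar\phi_j(1-b_j+b_j\ell_j)$ with $|b_j|\le C_3$. Expanding the product proves (11). ∎

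*Remark 1.* Since $\rho_{jk}=1-\theta^2-\frac2n|c_j\oplus c_k|+o(1)$, part (a) says that two codewords near a typical source string are at distance at most $2d(1-d)n+o(n)$. This is the distance produced by a random code.

Positive correlations can occur, for instance between repeated codewords. The next lemma, proved in Appendix A, shows that they carry little weight at a suitable horizon $K$.

**Lemma 1.** *Fix a test function $f$ and $\delta>0$. There is a $K_1$ such that, for every large $n$, some $1\le K\le K_1$ has the following property. With $p_j=f_K(D_j(X))$,*

$$\mathbb P\Big[\sum_{(j,k):\ j=k\text{ or }\rho_{jk}>\delta/K}p_jp_k>\delta\Big]\le\delta.\tag{13}$$

## V. New converse bound

### A. Main result

**Theorem 5** (Converse, EBMS). *Fix $0<d<\frac12$.*

*(a) For every $0<\epsilon<1$, $\ \liminf_n\mu^\star(n,d,\epsilon)>1-\epsilon$.*

*(b) If $\epsilon_n\to0$, then $\mu^\star(n,d,\epsilon_n)\to\infty$. Equivalently,*

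$$n\big(R(n,d,\epsilon_n)-R(d)\big)-\tfrac12\log n\to\infty.$$

*Remark 2.* The choice $\epsilon_n=0$ shows that no sequence of binary codes with covering radius at most $\lfloor nd\rfloor$ has bounded density. A diagonal argument also gives $\lim_{\epsilon\to0}\liminf_n\mu^\star(n,d,\epsilon)=\infty$.

To prove (b), we show that an almost complete covering of bounded density contains a subcube on which the density is smaller by a fixed factor. Repeating this step eventually contradicts the volume bound.

### B. Auxiliary results

Consider a graph on a finite set $J$. Let $N[j]$ be the set consisting of $j$ and its neighbors, and call a set *stable* if it contains no edge. For weights $y_j\ge0$ and $A\subseteq J$, define

$$I(A)=\sum_{S\subseteq A\text{ stable}}\ \prod_{j\in S}(-y_j),\qquad\Pi_k=\sum_{j\in N[k]}y_j,\qquad Q_k=\frac{I(J\setminus N[k])}{I(J)}.$$

**Lemma 2.** *Suppose that $\Pi_j\le\frac14$ whenever $y_j>0$. Then:*

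*(a) $\exp(-4\sum_jy_j)\le I(J)\le1$.*

*(b) $1\le Q_k\le e^{4\Pi_k}$ for all $k$, and $Q_k\le2$ if $\Pi_k\le\frac14$.*

*(c) Replacing $y_j$ by $0$ does not increase any $Q_k$. If $k\in N[j]$, it multiplies $Q_k$ by at most $1-y_j$.*

*Proof.* Appendix B. ∎

The next lemma is the central step. The factor $1-d/20$ in it does not depend on $f$.

**Lemma 3.** *Let $f$ be a test function that vanishes on $(m,\infty)$ and is bounded away from zero on $(-\infty,m]$. For every admissible sequence and every $\mu>0$ with $\limsup\mu_n\le\mu$,*

$$\liminf_n\ \mathbb P\big[W_f(X)\le(1-\tfrac d{20})\,\mu\langle f\rangle\big]>0.\tag{14}$$

*Proof.* Put $F=\mu\langle f\rangle$ and $z=1/\inf_{l\le m}f(l)$. Let $0<\delta\le d/100$ be a constant chosen below. Take $K$ from Lemma 1 and set $\gamma=\delta/K$. These parameters range over a finite set as $n$ varies.

*Starting point.* By (4) and Markov's inequality, for large $n$ the event

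$$W_{f_K}(X)\le(1+d/32)F\tag{15}$$

has probability at least $d/40$. So with probability at least $d/100$, three things hold together: (15), the bound $\delta$ on the sum in (13), and (11) with $L=m+K$.

Fix such a string $x$. On $J=J_{m+K}(x)$, join distinct $j$ and $k$ if $\rho_{jk}>\gamma$. This graph stays fixed. Draw $K$ independent columns from $\nu_x$, and after $s$ steps let

$$p_j=f_{K-s}\Big(D_j(x)+\sum_{t\le s}\sigma_j(x,v_t)\Big).$$

One step multiplies each $p_j$ by at most $1/d$. Indices outside $J$ have $p_j=0$ throughout.

*Potential.* Each index is either *active* or *retired*, and we set

$$(y_j,w_j)=\begin{cases}(zp_j,\ 1)&j\text{ active},\\(0,\ 1+d/8)&j\text{ retired},\end{cases}\qquad\Phi=\sum_{k\in J}w_kp_kQ_k.$$

Initially, $j$ is active if $\bar\Pi_j=z\sum_{k\in N[j]}p_k\le d/4$. After each step, as long as some active $j$ has $\Pi_j>d/4$, we retire one such index.

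Active indices therefore have $\Pi_j\le d/4$ before a step and $\Pi_j\le1/4$ immediately after it. Lemma 2 applies at all times, and in particular $\sum_kp_k\le\Phi$.

At the start, $w_kQ_k\le e^{5\bar\Pi_k}$ and $\bar\Pi_k\le2zF$. Since $\sum_kp_k\bar\Pi_k\le z\delta$,

$$\Phi\le(1+d/32)F+5ze^{10zF}\delta.\tag{16}$$

*Retirement does not increase $\Phi$.* By Lemma 2(b) and (c), setting $y_j$ to zero lowers $\Phi$ by at least

$$y_j\sum_{k\in N[j]\text{ active}}p_k=p_j\Pi_j\ge\tfrac d4\,p_j.$$

Raising $w_j$ then adds $\frac d8p_jQ_j\le\frac d4p_j$.

*One step.* Suppose that $\Phi\le2F$, and use primes for values immediately after a step. By (11), every stable set $S$ satisfies

$$\Big|\mathbb E\prod_{j\in S}p_j'-\prod_{j\in S}p_j\Big|\le\gamma\prod_{j\in S}(Cp_j).$$

All monomials in $I(J)$, and all monomials in $p_kI(J\setminus N[k])$, are indexed by stable sets. Summing the errors gives

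$$|\mathbb E[I'(J)]-I(J)|\le\gamma e^{2CzF},\qquad|\mathbb E[I'(J)\Phi']-I(J)\Phi|\le4CF\gamma e^{2CzF}.$$

It follows that

$$\mathbb E\big[I'(J)(\Phi'-\Phi)\big]\le\xi,\qquad\xi=(4C+2)F\gamma e^{2CzF}.\tag{17}$$

By Lemma 2(a), $\iota\le I'(J)\le1$ with $\iota=e^{-8zF/d}$. Let $q$ be the probability that

$$\Phi'\le\Phi+4\xi/\iota.\tag{18}$$

Since $\Phi'\ge0$, (17) implies $\xi\ge4\xi(1-q)-2Fq$. Hence $q\ge\min\{\frac12,\frac{\xi}{2F}\}\ge\gamma/2$.

*Completion.* The total allowance $4K\xi/\iota$ equals $\delta$ times a constant that depends only on $d$, $z$ and $F$. Choose $\delta$ so that this allowance and the last term of (16) add up to at most $dF/32$. By induction, with probability at least $(\gamma/2)^K$, (18) holds at every step and $\Phi\le(1+d/16)F$ throughout.

At the end, $p_j>0$ implies $zp_j\ge1$, so every such $j$ is retired. Therefore

$$\sum_jp_j\le\frac{\Phi}{1+d/8}\le\frac{1+d/16}{1+d/8}F\le\Big(1-\frac d{20}\Big)F.$$

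The left side is $W_f(X_K)$ unless a coordinate was drawn twice, an event of probability $o(1)$. Since $X_K$ is equiprobable, (14) follows. ∎

### C. Proof of Theorem 5

*Proof of part (a).* Optimal codes form an admissible sequence by (2). Choose $K$ with $\sup_n\mu_n\omega_K\le(1-\epsilon)^2/4$. Only balls in $J_K(X)$ can cover $X_K$, so

$$1-\epsilon\le\mathbb P[|J_K(X)|\ge2]+\mathbb E\big[\max_ju_K(D_j(X))\big]+o(1).$$

By (5), the expectation is at most $(1-\epsilon)/2+o(1)$. Thus $\mathbb P[|J_K(X)|\ge2]$ is bounded away from zero.

By Corollary 4(a), with high probability any two indices in $J_K(X)$ have $\sigma_j=\sigma_k=-1$ on at least a fraction $d^2/2$ of the coordinates. Both balls then cover $X_K$ with probability at least $(d^2/2)^K-o(1)$. Hence $\mathbb P[|J_0(X)|\ge2]$ is bounded away from zero. The claim follows from

$$\mu_n=\mathbb E|J_0(X)|\ge1-\epsilon+\mathbb P[|J_0(X)|\ge2].\qquad∎$$

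*Proof of part (b).* Call $\mu$ *feasible* if some admissible sequence has $\epsilon_n\to0$ and $\limsup\mu_n\le\mu$. Every feasible $\mu$ is at least $1$. We show that if $\mu$ is feasible, so is $(1-d/40)\mu$. Then no number is feasible, which proves (b).

Take a sequence witnessing $\mu$, and fix a large integer $m$. Let $U$ be a random $m$-subset of the coordinates, and consider the subcube of strings that agree with $X$ outside $U$. Ball $j$ meets this subcube in a ball of radius

$$r_j'=B_j-D_j(X),$$

where $B_j$ counts the coordinates in $U$ at which $X$ and $c_j$ differ. A negative radius means that the intersection is empty. Call a radius $r$ *atypical* if $|r-md|>m^{2/3}$.

Let $B$ be binomial with parameters $m$ and $d$. Using $\mathbb E[e^{\lambda B}]=(2(1-d))^m$, we find for each $r\ge0$ that

$$(1-e^{-\lambda})\sum_le^{\lambda l}\,\mathbb P[B-l=r]\,V_m(r)=\sum_{w\le r}\mathbb P[B=w]\,(1-e^{-\lambda})e^{-\lambda(r-w)}.\tag{19}$$

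The right side is the law of $B$ plus an independent geometric variable. The mass $\beta_m>0$ that it gives to atypical radii tends to zero as $m\to\infty$. Define

$$g(r)=V_m(r)\big(1+\beta_m^{-1/2}\,1\{r\text{ atypical}\}\big),\qquad f(l)=\mathbb E[g(B-l)].$$

The function $f$ is bounded, vanishes for $l>m$, and is at least $(d/2)^m$ for $l\le m$. By (19), $\langle f\rangle=1+\sqrt{\beta_m}$.

Let $Y=\sum_jg(r_j')$. On the event in (14), $|J_m(X)|$ is bounded by a constant. For $|D_j(X)|\le m$, the conditional law of $B_j$ converges uniformly to that of $B$. For $D_j(X)<-m$, the value $g(r_j')$ does not depend on $B_j$. On that event, therefore, $\mathbb E[Y\mid X]=W_f(X)+o(1)$. By Lemma 3 and Markov's inequality, the probability of

$$Y\le(1-d/40)\,\mu\,(1+\sqrt{\beta_m})\tag{20}$$

is bounded away from zero as $n\to\infty$.

The subcube contains an uncovered point with probability at most $2^m\epsilon_n\to0$. So for large $n$ there is a completely covered subcube satisfying (20).

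Discard from it the balls with atypical radii. The remaining family in $\{0,1\}^m$ has radii within $m^{2/3}$ of $md$, density at most $Y$, and uncovered fraction at most $\sqrt{\beta_m}\,Y$. Doing this for every large $m$ produces an admissible sequence that witnesses $(1-d/40)\mu$. ∎

## VI. Optimality of random coding

### A. Codes with near-binomial distance distribution

For a code $c_1,\dots,c_M$, let $MA_w$ be the number of ordered pairs $j\ne k$ with $|c_j\oplus c_k|=w$.

**Theorem 6** (Converse, near-binomial distance distribution). *Fix $0<d<\frac12$. Suppose that a sequence of $(n,M,d,\epsilon_n)$ codes of density $\mu_n$ satisfies*

$$A_w\le e^{o(n)}M\binom nw2^{-n}\quad\text{uniformly in }0\le w\le2d(1-d)n.\tag{21}$$

*Then $\epsilon_n\ge e^{-\mu_n}-o(1)$.*

*Proof.* By passing to subsequences, we may assume that $\mu_n$ is bounded. Fix $K$ and $\eta>0$. Let $Z,Z'$ be independent and equiprobable on the ball of radius $\lfloor nd\rfloor+K$ about the origin.

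The probability that two given codewords both lie in $J_K(X)$ depends only on their distance. By (21), the expected number of such pairs at distance at most $(2d(1-d)-\eta)n$ is at most

$$e^{o(n)}\big(MV_n(\lfloor nd\rfloor+K)\big)^2\ \mathbb P\big[|Z\oplus Z'|\le(2d(1-d)-\eta)n\big].$$

The middle factor is bounded and the last is exponentially small. By Remark 1, for each $\gamma>0$, with high probability all distinct $j,k\in J_K(X)$ have $\rho_{jk}\le\gamma$.

Since $|J_K(X)|$ is bounded in probability, (11) shows that the law of the column on $J_K(X)$ approaches the product law in total variation, in probability. Thus $X_K$ is uncovered with probability $\mathbb E\prod_j(1-u_K(D_j(X)))+o(1)$. Apply (6) and let $K\to\infty$. ∎

*Remark 3.* By Markov's inequality, a random code satisfies (21), with $n^3$ in place of $e^{o(n)}$, with probability $1-O(n^{-2})$. It has $\epsilon_n\le(1+1/n)e^{-\mu_n}$ with probability at least $1/(n+1)$. Hence, for fixed $0<\epsilon<1$, the least asymptotic density under (21) is exactly $\log\frac1\epsilon$.

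### B. Arbitrary codes at low rate

**Theorem 7** (Converse, low rate). *There is an absolute constant $C_0$ such that, for each fixed $\frac14\le d<\frac12$, every admissible sequence satisfies*

$$\epsilon_n\ge e^{-\mu_n}-C_0\,\mu_n\Big(\theta\log\frac1\theta\Big)^{1/3}-o(1).\tag{22}$$

*Consequently, for $0<\epsilon<1$,*

$$\lim_{d\uparrow1/2}\liminf_n\mu^\star(n,d,\epsilon)=\lim_{d\uparrow1/2}\limsup_n\mu^\star(n,d,\epsilon)=\log\frac1\epsilon.$$

*Proof.* Appendix C proves (22). The limits follow from (22) and (2). ∎

## VII. Conclusion

For the equiprobable binary source at any fixed $0<d<\frac12$, the average multiplicity of a covering must diverge as the uncovered fraction vanishes. The proof rests on the fact that nearby codewords with pairwise uncorrelated errors respond almost independently to random flips of the source string.

Two questions remain open here. The first is whether $\mu^\star(n,d,\epsilon)\to\log\frac1\epsilon$ at every fixed $d$; by Theorem 6, any better sequence of codes must violate (21). The second is the growth rate of $\mu^\star(n,d,0)$, which is now known to be unbounded and $O(n)$.

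## Appendix A. Proof of Lemma 1

Every test function is at most a constant multiple of $1\{l\le m\}$ for some $m$. After decreasing $\delta$, we may therefore assume that $f$ is this indicator and that $\delta<d$. For $t\ge1$, put

$$W_t=W_{f_t}(X),\qquad g_j=f_{t-1}(D_j-1)-f_{t-1}(D_j+1)\ge0,\qquad\Gamma_t=\sum_{j,k}g_jg_k\max\{\rho_{jk},0\},$$

with all levels evaluated at $X$. After one flip, $W'=W_{f_{t-1}}(X_1)$ satisfies

$$W'=W_t-\tfrac12\sum_jg_j(\sigma_j-\theta)\le W_t/d.$$

Taylor's theorem gives

$$e^{-W'}\ge e^{-W_t}\big(1-(W'-W_t)\big)+\tfrac12e^{-W_t/d}(W'-W_t)^2.$$

Only indices with $|D_j-m|\le t+1$ have $g_j>0$, and for them $\nu_X[\sigma_j]=\theta+o(1)$. Also $\sum_jg_j\le W_t/d$, so $e^{-W_t/d}(\sum_jg_j)^2$ is bounded. Taking expectations and using Corollary 4(a), we obtain

$$\mathbb E[e^{-W_{t-1}}]-\mathbb E[e^{-W_t}]\ge\tfrac18\,\mathbb E[e^{-W_t/d}\Gamma_t]-o(1).$$

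The left side telescopes. For any fixed $K_0\le K_1$ and large $n$, some $K\in[K_0,K_1]$ therefore satisfies

$$\mathbb E[e^{-W_K/d}K\Gamma_K]\le9\Big/\sum_{t=K_0}^{K_1}\frac1t.\tag{23}$$

Next we compare $p_j=f_K(D_j)$ with $g_j$. The ratio of consecutive binomial probabilities gives $\mathbb P[S_{K-1}=s-2]\le e^{-\lambda}\mathbb P[S_{K-1}=s]$ for $s\le1$. Summing a geometric series, we get

$$p_j\le f_{K-1}(D_j-1)\le g_j/(1-e^{-\lambda})\qquad\text{if }D_j\ge m.$$

For large $n$, $\rho_{jj}>d>\delta/K$ whenever $g_j>0$. Hence the sum in (13) is at most

$$\frac{K\Gamma_K}{\delta(1-e^{-\lambda})^2}+2W_K\sum_{j:D_j<m}p_j.\tag{24}$$

Choose the constants in the following order.

1. By (4), choose $A$ such that $\mathbb P[W_t>A]\le\delta/3$ for every fixed $t$ and large $n$.
2. Since $S_t\to+\infty$, we have $\sum_{l<m}e^{\lambda l}f_t(l)\to0$. Choose $K_0$ such that, for every fixed $K\ge K_0$ and large $n$, the sum $\sum_{D_j<m}p_j$ exceeds $\delta/(4A)$ with probability at most $\delta/3$.
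3. By (23) and the divergence of the harmonic series, choose $K_1$ such that, with probability at most $\delta/3$, both $W_K\le A$ and the first term of (24) exceeds $\delta/2$.

Outside these three events, (24) is at most $\delta$. ∎

## Appendix B. Proof of Lemma 2

Let $q_j(A)=I(A)/I(A\setminus\{j\})$, which equals $1$ if $j\notin A$. We prove by induction on $|A|$ that $I(A)>0$, that

$$1-2y_j\le q_j(A)\le1-y_j\qquad(j\in A),\tag{25}$$

and that $q_j(A)\le q_j(A')$ for $A'\subseteq A$.

The case $y_j=0$ is immediate. Otherwise, let $l_1,l_2,\dots$ be the neighbors of $j$. For $j\in A$, the identity $I(A)=I(A\setminus\{j\})-y_jI(A\setminus N[j])$ gives

$$q_j(A)=1-y_j\prod_sq_{l_s}\big(A\setminus\{j,l_1,\dots,l_{s-1}\}\big)^{-1}.$$

By the induction hypothesis, the product is nondecreasing in $A$ and lies between $1$ and $(1-2\Pi_j)^{-1}\le2$. This completes the induction.

Parts (a) and (b) follow by multiplying the bounds (25), using $1-2y\ge e^{-4y}$ for $0\le y\le\frac14$ and $\prod_{j\in N[k]}(1-2y_j)\ge1-2\Pi_k$.

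For (c), replacing $y_j$ by zero multiplies $Q_k$ by $q_j(J)/q_j(J\setminus N[k])\le1$. If $k\in N[j]$, the denominator equals $1$, and (25) applies. ∎

## Appendix C. Proof of Theorem 7

Implied constants in this appendix are absolute. Let $K=\lceil4\theta^{-2}\log(1/\theta)\rceil$ and $m=\lceil1/\theta\rceil$. At time $s$, put $t=K-s$, evaluate all levels at $X_s$, and define

$$\Psi_s=\prod_j\big(1-u_t(D_j)\big),\qquad H_s=\sum_ju_t(D_j-2m-2).$$

For $t\ge1$, let $g_j=u_{t-1}(D_j-1)-u_{t-1}(D_j+1)$ and $G_s=\sum_jg_j$. Then $\mathbb E[\Psi_K]=\epsilon_n$. Since $\lambda\le3\theta$, (4) gives

$$\mathbb E[H_0]=O(\mu_n)+o(1),\qquad\mathbb E[G_s]=O(\theta\mu_n)+o(1).\tag{26}$$

We claim that

$$G_s=O(\theta+t^{-1/2})\,H_s.\tag{27}$$

Indeed, $g_j=\mathbb P[S_{t-1}=y]$ for the value $y\in\{-D_j,1-D_j\}$ of the appropriate parity, and the $j$th term of $H_s$ is at least $\mathbb P[S_{t-1}\le y+2m]$. If $y+2m$ does not exceed the mode of $S_{t-1}$, unimodality makes this probability at least $mg_j$. Otherwise it is bounded below by an absolute constant, while $g_j=O(t^{-1/2})$. This proves (27).

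One flip adds $\Delta_j=\frac12g_j(\sigma_j-\theta)$ to the $j$th factor of $\Psi_s$, and $|\Delta_j|\le g_j$. All factors remain in $[0,1]$. Expand the product to second order and condition on $X_s$:

- the linear terms have total mean $o(1)G_s$;
- the quadratic terms have coefficients in $[0,1]$ and means $\frac14g_jg_k(\rho_{jk}+o(1))$;
- the remainder is at most $G_s^3/6$ in absolute value.

Let $\tau$ be the first time at which $H_s>A$, or $K$ if there is none. Before $\tau$, $G_s$ is bounded by (27). Corollary 4(a), applied at $X_s$, then shows that the negative contribution of the quadratic terms has expectation $o(1)$. By (26) and (27),

$$\mathbb E[\Psi_\tau]\ge\mathbb E[\Psi_0]-O(A^2\theta\mu_n)\sum_{t=1}^K\Big(\theta^2+\frac1t\Big)-o(1),$$

and the sum is $O(\log\frac1\theta)$.

The process $H_s$ is a martingale up to errors that are $o(1)$ in $L^1$. Therefore $\mathbb P[H_\tau>A]\le\mathbb E[H_0]/A+o(1)$. Moreover, $\Psi_\tau\le\Psi_K+1\{H_\tau>A\}$ and $\omega_K=O(\theta)$. Combining these facts with (6) gives

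$$\epsilon_n\ge e^{-\mu_n}-O(\mu_n)\Big(\theta+\frac1A+A^2\theta\log\frac1\theta\Big)-o(1).$$

The choice $A=(\theta\log\frac1\theta)^{-1/3}$ yields (22). ∎
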